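# ON THE LIMITS OF RUNNING CONSENSUS IN GOSSIP-BASED D-OPTIMUM SCHEDULING OF MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

The paper examines the gossip algorithm of Patan and Kowalów (2018), which couples multiplicative weight updates with a running consensus on the Fisher information matrix and was stated to converge to a D-optimum schedule. We assume one observation stage, positive definite local information matrices, uniformly random contacts among $N\ge3$ nodes and no node deletion. For almost every such problem whose optimum uses at least two nodes, the weights are shown to converge to the optimum with probability zero, from every positive initial design. This remains true when the consensus gain $1/r$ is replaced by any gain of the form $\min(1,cr^{-a})$, $0<a\le1$. For the original gain and $N\ge4$ we construct an open set of problems on which every node's estimate converges to the optimal matrix, while in a set of slots of logarithmic density one the design is nearly concentrated on a single node. Its efficiency there can be arbitrarily low. Finally, a modified exchange with messages of the same size is proved to converge. For fixed dimension, accuracy and initial gap it needs $O(N^2)$ contacts on average, and no scheme of pairwise weight transfers improves this order in the worst case.

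**Keywords:** sensor network, D-optimum design, gossip algorithm, running consensus, non-convergence, lower bound.

## 1. Introduction

A standard way to distribute measurement effort among sensors is to maximize the determinant of the Fisher information matrix (FIM). On a finite set of sites this can be done with the multiplicative algorithm of Silvey *et al.* (1978). Its centralized version converges monotonically (Yu, 2010), with an error of order $1/r$ after $r$ iterations (Cohen *et al.*, 2019; Zhao, 2026; Chu and Li, 2026). These results require the exact FIM of the current design at every iteration.

Patan and Kowalów (2018) proposed to remove this requirement. In their algorithm each node stores its own weight and an estimate of the FIM. Random pairs of nodes average their estimates, as in the gossip protocols of Boyd *et al.* (2006), and redistribute their weights multiplicatively. They then refresh the estimates by the running consensus of Braca *et al.* (2008). Convergence to an optimum is asserted without a detailed proof, and is illustrated by plots of the log-determinant of the estimates.

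We ask what accuracy this architecture can attain if the consensus gain is tuned. The main result, Theorem 1, is a positive lower bound on the upper limit of the loss. It holds almost surely, for generic one-stage problems on at least three nodes whose optimum is not a single node, and for a class of gains that includes all the customary power laws. Theorem 2 shows that with the original gain the failure can be severe and yet invisible in the estimates. Theorem 3 gives a convergent replacement whose number of contacts has the optimal order in $N$. The standing assumptions are listed in Section 2.

The known non-convergence results do not yield Theorem 1. Pemantle (1990) and Brandière and Duflo (1996) need a linearly unstable direction, whereas here the leading dynamics is an undamped oscillation. For multiplicative updates in games, Cheung and Piliouras (2019) prove that sets of initial conditions expand in volume, and Giannou *et al.* (2021) prove that mixed equilibria are not stochastically asymptotically stable. Neither property excludes convergence with positive probability from a given start. Our main tool, Lemma A3, excludes it for recursions with divergence-free vector fields and finitely valued noise, under a controllability condition and without any conserved quantity.

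Its proof combines two known ideas. One is that an incompressible drift cannot lower the principal Dirichlet eigenvalue (see Berestycki *et al.*, 2005). The other is to couple two trajectories by a feedback hidden in the noise (Hairer, 2002). The proof of Theorem 2 uses averaging over Hamiltonian orbits in the spirit of Freidlin and Wentzell (2012).

Section 2 states the problem and the algorithm. Section 3 presents the negative results, and Section 4 the convergent scheme. An example follows in Section 5 and open issues in Section 6. The proofs of the theorems are collected in Appendix.

**Notation.** $\mathbb S^m_{++}$ is the cone of positive definite $m\times m$ matrices, and $A\prec B$ means $B-A\in\mathbb S^m_{++}$. The probability simplex in $\mathbb R^N$ is $\mathbb P_N$, with vertices $e_j$. The Euclidean norm is $|\cdot|$. We write $\mathrm E_r$ for the expectation given all slots before slot $r$, and $\Delta$ for the increment over slot $r$. The index $r$ is often omitted. The logarithmic density of a set $S$ of slots is $\lim_{R\to\infty}(\log R)^{-1}\sum_{r\in S,\,r\le R}1/r$.

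## 2. Measurement scheduling by gossip

### 2.1. Design problem and optimality conditions

Let $A_1,\dots,A_N\in\mathbb S^m_{++}$, $N\ge3$, be the information matrices of the nodes over one observation stage. For $p\in\mathbb P_N$ put
$$M(p)=\sum_jp_jA_j,\qquad \phi_j(p)=\operatorname{trace}\big[M(p)^{-1}A_j\big].$$

**Problem 1.** Find $p^\star\in\mathbb P_N$ maximizing $\log\det M(p)$.

The optimal matrix $M^\star$ is unique by strict concavity. By the equivalence theorem (Patan and Kowalów, 2018, Theorem 1), $p$ is optimal if and only if $\phi_j(p)\le m$ for all $j$, and equality then holds on the support of $p$. The *loss* of a design is
$$\ell(p)=\log\det M^\star-\log\det M(p),$$
and its D-efficiency is $\exp(-\ell(p)/m)$.

We call the problem *regular* if $p^\star$ is unique and $\phi_j(p^\star)<m$ whenever $p_j^\star=0$.

**Lemma 1.** *Problem 1 is regular for Lebesgue-almost all $(A_1,\dots,A_N)$.*

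*Proof.* If it is not regular, some optimal $p$ has $p_j=0$ and $\phi_j(p)=m$ for some $j$. Indeed, when there are two optima, we may move from one in the direction of the other until a positive weight vanishes. Then $M^\star$ is also optimal for the network without node $j$, so it is determined by the other matrices. Given these, $\operatorname{trace}(M^{\star-1}A_j)=m$ confines $A_j$ to a hyperplane. ∎

### 2.2. Communication scheme

In slots $r=1,2,\dots$ the pairs $\pi_r$ of nodes are drawn independently and uniformly, as in the simulations of the source paper. A given pair and a given node are selected with respective probabilities
$$q=\frac{2}{N(N-1)},\qquad \nu=\frac2N .$$
Before slot $r$, node $i$ holds a weight $p_i(r)$ and an estimate $M^i(r)$. The initial design $p(1)\in\mathbb P_N$ is positive, and $M^i(1)=A_i$.

**Algorithm 1.** Exchange with running consensus, for $\pi_r=\{i,j\}$.

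1. $\hat M\leftarrow(p_iM^i+p_jM^j)/(p_i+p_j)$.
2. Keeping $p_i+p_j$ fixed, multiply $p_i/p_j$ by $\operatorname{trace}(\hat M^{-1}A_i)/\operatorname{trace}(\hat M^{-1}A_j)$.
3. $M^l\leftarrow(1-\gamma_r)\hat M+\gamma_rA_l$ for $l\in\{i,j\}$.

For $\gamma_r=1/r$ this is the one-stage case of Algorithm 1 of Patan and Kowalów (2018). Their line 8 lacks a division sign. We read it as restoring the pair's total weight, which is stored in their line 4. Their optional deletion of nodes is not applied.

Given $b>0$, we call a sequence of gains $\gamma_r\in(0,1]$ *$b$-admissible* if
$$0\le\frac1{\gamma_{r+1}}-\frac1{\gamma_r}\le b\ \text{ for all large }r,\qquad \sum_r\gamma_r^k<\infty\ \text{ for some }k\ge2. \tag{1}$$
Such gains lie between multiples of $1/r$ and $r^{-1/k}$, so $\sum\gamma_r=\infty$. The gain $\min(1,cr^{-a})$ is admissible with $b=1/c$ if $a=1$, and with every $b>0$ if $0<a<1$.

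## 3. Limits of running consensus

The first result shows that tuning the gain within the class (1) cannot make the algorithm exact.

**Theorem 1.** *Let Problem 1 be regular, let $p^\star$ have at least two positive weights, and let $b>0$. There is $\ell_0>0$, depending only on $A_1,\dots,A_N$ and $b$, such that for every $b$-admissible gain and every positive initial design, Algorithm 1 satisfies*
$$\limsup_{r\to\infty}\ell(p(r))\ge\ell_0\quad\text{almost surely.}$$

*Proof.* See Appendix. ∎

**Remark 1.** The mechanism can be described informally. The log-weights integrate the error of the estimates, and the estimates integrate the error of the weights with gain $\gamma_r$. This is an oscillator with frequency of order $\sqrt{\gamma_r}$. A random contact moves the estimates by about $\gamma_r$, and so adds about $\gamma_r$ to the squared amplitude of the weights. The damping rate is also of order $\gamma_r$. A smaller gain therefore weakens noise and damping in the same proportion.

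With the original gain the oscillation can reach the boundary of the simplex.

**Theorem 2.** *Let $N\ge4$ and $\gamma_r=1/r$. Suppose that $A_j\prec A_1$ and $A_j\prec A_2$ for $j\ge3$, that $A_1\ne A_2$, and that the maximum of $\det(xA_1+(1-x)A_2)$ over $[0,1]$ is attained at $\alpha\in(0,1)$. Thus $p^\star=\alpha e_1+(1-\alpha)e_2$. For every positive initial design, Algorithm 1 almost surely has the following properties:*

*(i) $M^i(r)\to M^\star$ for every node $i$;*

*(ii) for every $\epsilon>0$, the slots with $\max\{p_1(r),p_2(r)\}>1-\epsilon$ have logarithmic density one.*

*Proof.* See Appendix. ∎

**Remark 2.** These hypotheses define an open set of problems. On it the nodes reach consensus, and their common estimate satisfies the optimality conditions in the limit. Hence plots of the estimated log-determinant, such as Figs. 3 and 6 of the source paper, do not by themselves certify the weights.

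## 4. Distributed algorithm with exact tracking

The failure can be avoided by adding to the estimates exactly the change of the FIM caused by each transfer of weight. This is the principle of dynamic average consensus (Zhu and Martínez, 2010). We combine it with an optimized exchange between two points, as used centrally by Böhning (1986). The initialization and the messages stay the same.

**Algorithm 2.** Exchange with tracking, for $\pi_r=\{i,j\}$. Nothing is done if $p_i+p_j=0$.

1. $\hat M\leftarrow(p_iM^i+p_jM^j)/(p_i+p_j)$.
2. Let $B(t)=\hat M+t(A_j-A_i)/(p_i+p_j)$. Choose $t\in[-p_j,p_i]$ to maximize $\det B(t)$ subject to $B(t)\succ0$.
3. $p_i\leftarrow p_i-t$, $\ p_j\leftarrow p_j+t$, and $M^i,M^j\leftarrow B(t)$.

By a *pairwise scheme* we mean any rule that keeps $p(r)$ in $\mathbb P_N$, changes in slot $r$ only the weights of the pair $\pi_r$, and does not know the future pairs. It may know all the matrices. Let $T_\epsilon$ be the number of slots after which the loss stays at most $\epsilon$.

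**Theorem 3.** *Let $0<\epsilon\le1/6$.*

*(i) With $G_1=\log\det M^\star-\sum_jp_j(1)\log\det A_j$, Algorithm 2 satisfies*
$$\mathrm E\,T_\epsilon\le576\,m^2N^2\,(G_1+2/\epsilon).$$

*(ii) Let $A_1=I_m$, let $A_j=I_m/2$ for $j\ge2$, and let $p(1)$ be uniform, so that $G_1\le m\log2$. Then every pairwise scheme has $\mathrm E\,T_\epsilon\ge N(N-1)/6$.*

*Proof.* See Appendix. ∎

**Remark 3.** Bounds of order $N^2/\epsilon$ are known for random two-coordinate descent with exact, Lipschitz gradients (Necoara and Patrascu, 2014). In part (i) the nodes have only their local estimates. Part (ii) adapts the bottleneck argument of Bramas *et al.* (2016, Theorem 7) from data aggregation to divisible weights.

## 5. Illustrative example

### 5.1. One stage

Take $m=2$, $N\ge4$, $0<t<1$ and
$$A_1=\operatorname{diag}(1,t),\qquad A_2=\operatorname{diag}(t,1),\qquad A_j=\tfrac t2I_2\quad(j\ge3).$$
Theorem 2 applies with $\alpha=1/2$. The uniform design has efficiency at least $2/N$, while $e_1$ and $e_2$ have efficiency $2\sqrt t/(1+t)$. For small $t$, Algorithm 1 started from the uniform design thus spends a set of slots of logarithmic density one at designs far worse than the initial one.

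### 5.2. Several stages

Append one parameter on which the first stage carries no information. Add stages $k=2,\dots,N-1$ that inform only on this parameter, with node $k+1$ strictly best in stage $k$. The global FIM and all its estimates are block diagonal. The first-stage weights of the multi-stage algorithm therefore evolve exactly as above, although the optimal schedule now uses every node. The same construction carries any instance of Theorem 1 over to any number of stages.

## 6. Concluding remarks

Under the assumptions of Section 2, running consensus leaves a persistent error in every regular problem whose optimum uses two or more nodes. Exact tracking removes the error, with a number of contacts of the optimal order in $N$.

Several questions remain open. The constant $\ell_0$ is not explicit, and Theorem 1 concerns the current weights, not their time averages. We have not treated node deletion, local slot counters, or refreshing the estimates of idle nodes. Theorem 3 is limited to one stage, and its dependence on $m$ and $\epsilon$ is not claimed to be optimal.

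## Appendix

### A1. Proof of Theorem 1

Put $\omega_r=\sqrt{\gamma_r}$. By (1), $1\le\gamma_r/\gamma_{r+1}\le1+b\gamma_r$ for large $r$.

In Algorithm 1 we have $M^i=M(z^i)$, where $z^i\in\mathbb P_N$ starts at $e_i$ and is updated like $M^i$, with $e_l$ in place of $A_l$. Let $\hat z$ be the weighted average over the selected pair, and set
$$z=\sum_ip_iz^i,\qquad \Lambda^2=\sum_ip_i|z^i-z|^2 .$$
Then $(p_i+p_j)|\hat z-z|^2\le\Lambda^2$ and $p_l|z^l-z|\le\Lambda$. We need three auxiliary results.

**Lemma A1.** *For admissible gains the following hold.*

*(i) $|\Delta z|\le2\gamma$, and*
$$\Delta z=\gamma\Big[\sum_{l\in\pi}p_l(e_l-z^l)+\Delta p\Big],\qquad \mathrm E_r\Delta z=\gamma\big[\nu(p-z)+\mathrm E_r\Delta p\big].\tag{A1}$$

*(ii) For each $s$, $\limsup_r\mathrm E_s\Lambda_r^2/\gamma_r^2$ is bounded by a constant depending only on $N$. Almost surely, $\Lambda_r\le\gamma_r^{3/4}$ for all large $r$.*

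*(iii) Let $1\le n\le N$, $0<\rho<1$ and $w=\sum_{j>n}p_j$. Suppose that in slot $r$ every pair with $i\le n<j$ would give $\phi_j(\hat z)\le\rho\phi_i(\hat z)$. Then $\Delta w\le0$ and $\mathrm E_r\Delta w\le-q(1-\rho)(1-w)w$. On the event that this hypothesis holds for all large $r$, $w$ almost surely decays exponentially.*

*Proof.* Steps 1 and 2 preserve $z$. Step 3 adds $\gamma\sum_{l\in\pi}(p_l+\Delta p_l)(e_l-\hat z)$, which gives (i).

Step 1 lowers $\Lambda^2$ by $p_ip_j|z^i-z^j|^2/(p_i+p_j)$, and $\sum_{i<j}p_ip_j|z^i-z^j|^2=\Lambda^2$. Step 2 preserves $\Lambda$, and Step 3 raises it by at most $2\gamma$. Thus $\Lambda_{r+1}\le\beta_r\Lambda_r+2\gamma_r$, with $0\le\beta_r\le1$ and $\mathrm E_r\beta_r^2\le1-q$. For every $k\ge2$ the $L^k$ norms, also conditionally on any initial history, therefore obey
$$\|\Lambda_{r+1}\|_k\le(1-q)^{1/k}\|\Lambda_r\|_k+2\gamma_r .$$
Hence $\limsup\|\Lambda_r\|_k/\gamma_r\le2/(1-(1-q)^{1/k})$. Markov's inequality with large $k$ and the Borel–Cantelli lemma complete (ii).

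In (iii), the new value of $p_j$ is at most $\rho p_j(p_i+p_j)/(p_i+\rho p_j)\le p_j-(1-\rho)p_ip_j$. Summation over the pairs gives the inequality. The weights stay positive, so $w_s<1$ for each $s$. The expectation of $w_r$ on the event that the hypothesis holds from $s$ to $r$ thus decays geometrically, and the Borel–Cantelli lemma applies again. ∎

**Lemma A2.** *Let $a_r$ be $\gamma_r$ or $\omega_r$, let $x,\lambda,L>0$, and let $s$ be large. Let $X_r\ge0$ be adapted and let $\tau$ be a stopping time. For $s\le r<\tau$ assume that $|\Delta X_r|\le La_r$, and that $\mathrm E_r\Delta X_r\le-\lambda a_r$ whenever $X_r\ge x$. Then $\limsup X_r\le2x$ almost surely on $\{\tau=\infty\}$. If $X_s<x$, the probability that $X_r\ge2x$ for some $s\le r\le\tau$ tends to zero as $s\to\infty$, uniformly over such processes.*

*Proof.* We may assume $\lambda\le L$. During an excursion above $x$, the process $X_r+\lambda\sum_{t<r}a_t$ is a non-negative supermartingale. So the excursion ends or is stopped.

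An excursion beginning at time $t>s$ starts below $3x/2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp(\lambda X_r/(L^2a_t))$ is a supermartingale during it. The excursion thus reaches $2x$ with probability at most $\exp(-\lambda x/(2L^2a_t))$. These bounds are summable in $t$. ∎

In the next lemma $\pi_r$ are independent and uniform on a finite set $\Pi$, and $\langle\cdot\rangle$ is the average over $\Pi$.

**Lemma A3.** *Let $V_\pi(\zeta,\eta)\in\mathbb R^d$, $\pi\in\Pi$, be smooth near the origin of $\mathbb R^d\times\mathbb R^{d'}$, where $d\ge1$ and $d'\ge0$, with $\operatorname{div}_\zeta V_\pi=0$. Put*
$$g_\pi=V_\pi(0,0),\qquad J=\langle\nabla_\zeta V_\pi(0,0)\rangle,\qquad \Sigma=\langle g_\pi g_\pi^{\mathsf T}\rangle .$$
*Assume that $\langle g_\pi\rangle=0$ and that $J+\Sigma K$ is Hurwitz for some matrix $K$. For all $L,b,\nu>0$ there is $\delta>0$ with the following property.*

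*Let the gain be $b$-admissible. Let $\zeta_r,\eta_r$ and $\Lambda_r\ge0$ be functions of $\pi_1,\dots,\pi_{r-1}$, with $\limsup_r\mathrm E_s\Lambda_r^2/\gamma_r^2\le L$ for every $s$. Call slot $r$ quiet if, for every value of $\pi_r$,*
$$\begin{gathered}|\zeta|\le\delta,\qquad|\eta|\le\delta,\qquad\Lambda\le\gamma^{3/4},\\ |\Delta\zeta-\omega V_{\pi_r}(\zeta,\eta)|\le L(\gamma+\Lambda),\\ |\Delta\eta|\le L\gamma,\qquad|\mathrm E_r\Delta\eta+\nu\gamma\eta|\le L\gamma^2 .\end{gathered}\tag{A2}$$
*Then, almost surely, infinitely many slots are not quiet.*

*Proof.* The constants $c,C>0$ below depend only on $V,K,L,b,\nu$, and not on the small number $\delta$. Suppose the claim fails. By Lévy's zero–one law there are arbitrarily large $s$, and a history before $s$, given which all slots $r\ge s$ are quiet with probability at least $3/4$. We condition on this history and put $\Gamma_R=\sum_{r=s}^{R-1}\gamma_r$.

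Introduce a reference chain, started at time $s$ from $(a,\eta_s)$:
$$\Delta\tilde\zeta=\omega V_{\tilde\pi}(\tilde\zeta,\tilde\eta),\qquad\Delta\tilde\eta=-\nu\gamma\tilde\eta+\gamma\sigma .$$
Its inputs $(\tilde\pi_r,\sigma_r)$ lie in $\Pi\times\{-1,1\}^{d'}$. It is killed when $|\tilde\zeta|$ or $|\tilde\eta|$ exceeds $2\delta$. Let $S_R(a)$ be the probability that it is alive at time $R$ when the inputs are independent and uniform. We derive two incompatible bounds on $S_R$.

*Upper bound.* Fix the signs $\sigma_r$. We may assume that $|\tilde\eta|\le2\delta$ up to time $R$, since otherwise the chain is killed. Let $B=\{|a|\le2\delta\}$ and, for a given slot, $f_\pi(a)=a+\omega V_\pi(a,\tilde\eta)$. For large $s$ this map is injective on $2B$ and its image contains $B$. Its Jacobian is $1+O(\gamma)$, because $V_\pi$ is divergence-free.

Let $F$ vanish outside $B$ and have $L^2$ norm one. Define $F_\pi=F\circ f_\pi$ on $2B$ and $F_\pi=0$ elsewhere. A change of variables gives
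$$\|F_\pi\|^2=1+O(\gamma),\qquad\int aF_\pi^2\,\mathrm da=\int aF^2\,\mathrm da-\omega g_\pi+O(\delta\omega+\gamma).$$
Since $\operatorname{trace}J=0$, the Hurwitz condition forces $\Sigma\ne0$. Hence $g_\pi\ne g_{\pi'}$ for some $\pi,\pi'$, and for these
$$c\omega\le\Big|\int a(F_\pi^2-F_{\pi'}^2)\,\mathrm da\Big|\le4\delta\,\|F_\pi-F_{\pi'}\|\,\|F_\pi+F_{\pi'}\| .$$
The variance identity now yields
$$\|\langle F_\pi\rangle\|^2\le\langle\|F_\pi\|^2\rangle-|\Pi|^{-2}\|F_\pi-F_{\pi'}\|^2\le1+C\gamma-c\gamma/\delta^2 .$$
The transition operator of the killed chain is $F\mapsto\mathbb 1_B\langle F_\pi\rangle$. Composing these operators and averaging over the signs, we obtain
$$\|S_R\|_{L^2}\le C\exp\big((C-c/\delta^2)\Gamma_R\big).\tag{A3}$$

*Lower bound.* We steer the reference chain along the given process by slightly biasing its inputs. Choose a quadratic form $Q$ with $|D|^2\le Q(D)\le C|D|^2$ and $\nabla Q(D)\cdot(J+\Sigma K)D\le-cQ(D)$. Take any $a$ with $Q(a-\zeta_s)<\delta^2/2$, and put
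$$D=\tilde\zeta-\zeta,\qquad H=\tilde\eta-\eta .$$
Let $\tau$ be the first slot $r\ge s$ which is not quiet, or at which $Q(D)\ge\delta^2$ or $|H|\ge\delta^2$. Before $\tau$ the reference chain is alive.

For $r<\tau$, give $\tilde\pi_r$ the conditional probabilities $(1+g_\pi^{\mathsf T}KD)/|\Pi|$. Couple it maximally with the uniform $\pi_r$, so that the two differ with probability at most $C|D|$. Independently, draw the coordinates of $\sigma_r$ independently with mean vector $-(b+1)H$. From $\tau$ on, use uniform inputs. The law of the given process is unaffected.

For $r<\tau$, (A2) gives $|\Delta H|\le C\gamma$, $|\Delta D|\le C\omega$ and
$$\begin{aligned}\mathrm E_r\Delta H&=-(\nu+b+1)\gamma H+O(\gamma^2),\\ \mathrm E_r\Delta D&=\omega(J+\Sigma K)D+O\big(\omega\delta|D|+\omega|H|+\gamma+\Lambda\big),\\ \mathrm E_r|\Delta D|^2&\le C\big(\gamma|D|+\gamma|H|^2+(\gamma+\Lambda)^2\big).\end{aligned}$$
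For small $\delta$, Young's inequality turns these into
$$\begin{aligned}\mathrm E_r\Delta|H|^2&\le-2(b+1)\gamma|H|^2+C\gamma^2,\\ \mathrm E_r\Delta Q(D)&\le-c\,\omega Q(D)+C\omega\big(|H|^2+\gamma+\Lambda^2/\gamma\big).\end{aligned}\tag{A4}$$
The last bracket is at most $\delta^4+2\omega$. Apply Lemma A2 to $|H|^2$ with $x=\delta^4/2$, and to $Q(D)$ with $x=\delta^2/2$. For large $s$ it gives $\mathrm P(\tau=\infty)\ge1/2$.

Next take expectations in (A4) on $\{r<\tau\}$ and use $\gamma_r/\gamma_{r+1}\le1+b\gamma_r$. The first line gives $\mathrm E[|H_r|^2;r<\tau]\le C\gamma_r$. With the assumption on $\Lambda$, the second then gives $\mathrm E[Q(D_r);r<\tau]\le C\gamma_r$ for all large $r$, uniformly in $a$.

The conditional law of the input in a slot $r<\tau$ has relative entropy at most $C(|D|^2+|H|^2)$ with respect to the uniform law. By the chain rule and convexity, the law of the whole input sequence up to time $R$ has relative entropy at most $C\Gamma_R$ for large $R$.

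Survival is determined by the inputs. It has probability at least $1/2$ under the biased law and $S_R(a)$ under the uniform one. By the data-processing inequality,
$$\tfrac12\log\big(1/S_R(a)\big)-\log2\le C\Gamma_R .$$
So $S_R\ge\frac14e^{-C\Gamma_R}$ on a fixed set of positive measure. Since $\Gamma_R\to\infty$, this contradicts (A3) once $\delta$ is small enough. ∎

We can now prove Theorem 1. Number the nodes so that $p^\star$ is supported on $\{1,\dots,n\}$, $n\ge2$. Let $\mathcal A$ be the event that $|p(r)-p^\star|\le\epsilon$ for all large $r$. Because $p^\star$ is unique, it suffices to show that $\mathrm P(\mathcal A)=0$ for some $\epsilon>0$ depending only on the matrices and $b$.

The constants below depend only on these data. Assertions about the process hold almost surely on $\mathcal A$, for small $\epsilon$ and all large $r$.

*Step 1: Localization.* Each pair has probability $q$. By the conditional Borel–Cantelli lemma, eventually every possible successor of $p(r)$ is also within $\epsilon$ of $p^\star$. Then (A1) gives, for $X=|z-p^\star|^2$,
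$$\mathrm E_r\Delta X\le-2\nu\gamma X+C\gamma\epsilon\sqrt X+4\gamma^2 .$$
By Lemma A2, $|z-p^\star|\le C\epsilon$.

For a pair containing a node $i\le n$ we have $|\hat z-z|\le C\Lambda\le C\gamma^{3/4}$. Regularity and Lemma A1(iii) now show that $w=\sum_{j>n}p_j$ is non-increasing and exponentially small. In particular, $w\le\gamma$.

*Step 2: Coordinates.* Put
$$u_i(z)=\log\frac{\phi_i(z)}{\phi_n(z)},\qquad u=(u_i)_{i<n},\qquad\eta=(z_j)_{j>n}.$$
Then $(u,\eta)$ are local coordinates on the hyperplane $\sum z_j=1$, centred at $p^\star$. To see this, let a tangent vector $h$ be annihilated by their derivatives. It is supported on $\{1,\dots,n\}$, and $\operatorname{trace}[M^{\star-1}M(h)M^{\star-1}A_i]$ is the same for all $i\le n$. Summing with the weights $h_i$ gives $M(h)=0$. Uniqueness of $p^\star$ then forces $h=0$.

Let $z^0(\eta)$ be the point with coordinates $(0,\eta)$. Define
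$$y_i=\log\frac{p_i}{p_n}-\log\frac{p_i^\star}{p_n^\star}\quad(i<n),\qquad v=\frac{u(z)}{\omega},\qquad\zeta=(y,v),$$
with the convention $v_n=0$. Let $P(y)$ be the design supported on $\{1,\dots,n\}$ with coordinates $y$. Then $p=P(y)+O(w)$.

*Step 3: A bound on $v$.* Let $T=\lceil\sqrt\epsilon/\omega_r\rceil$. By Hoeffding's inequality and the Borel–Cantelli lemma, each pair occurs at least $qT/2$ times in the $T$ slots starting at $r$. Throughout these slots, pairs inside the support satisfy $|\hat z-z(r)|\le C\sqrt\epsilon\,\omega_r$.

Let $i$ maximize and $j$ minimize $u_l(z(r))$ over $l\le n$, and let $U$ be the difference of these two values. By the mean value theorem, a contact of $i$ with $l\le n$ changes $p_i$ by $u_i(\hat z)-u_l(\hat z)$ times a factor in $[c,1]$. Contacts with $l>n$ do not lower $p_i$. Hence
$$2\epsilon\ge cqTU/2-CT\sqrt\epsilon\,\omega_r .$$
This gives $|v|\le C\sqrt\epsilon$, and therefore $|\zeta|+|\eta|\le C\sqrt\epsilon$.

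*Step 4: The recursion.* A contact of $i,j\le n$ increases $\log(p_i/p_j)$ by $\omega(v_i-v_j)+O(\Lambda)$, with $p_i+p_j$ fixed. In the variables $\log p_1,\dots,\log p_n$ this is motion along the field
$$\frac{p_je_i-p_ie_j}{p_i+p_j}.$$
The two terms of its divergence are $\mp p_ip_j/(p_i+p_j)^2$, and they cancel. The field is invariant under a common shift of the variables, so it induces a divergence-free field $Y_{ij}(y)$. All other contacts change $y$ by $O(w)$.

For $\pi=\{i,j\}$ define
$$V_\pi(\zeta,\eta)=\Big((v_i-v_j)Y_{ij}(y),\ \ \nabla u(z^0(\eta))\sum_{l\in\pi}P_l(y)\big(e_l-z^0(\eta)\big)\Big),$$
where the first component is zero unless $i,j\le n$. The second component does not depend on $v$, so $\operatorname{div}_\zeta V_\pi=0$.

We have $z=z^0(\eta)+O(\omega)$, $\Delta p=O(\omega)$ and $\omega_r/\omega_{r+1}=1+O(\gamma)$. Together with (A1), these give, for every choice of the pair,
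$$\Delta\zeta=\omega V_\pi(\zeta,\eta)+O(\gamma+\Lambda),\qquad|\Delta\eta|\le2\gamma,\qquad\mathrm E_r\Delta\eta=-\nu\gamma\eta+O(\gamma^2).$$
The constants do not depend on $\epsilon$.

*Step 5: Controllability.* Let $c_l=p_l^\star(e_l-p^\star)$. Then $g_{\{i,j\}}=(0,\nabla u(p^\star)(c_i+c_j))$, and $\langle g_\pi\rangle=0$ because $\sum_lc_l=0$. As $N\ge3$, we can write
$$2c_i=(c_i+c_j)+(c_i+c_k)-(c_j+c_k).$$
The pair sums thus span the tangent space of the face $\operatorname{conv}\{e_1,\dots,e_n\}$. By Step 2, $\Sigma=\operatorname{diag}(0,\Sigma_0)$ with $\Sigma_0\succ0$.

The upper block row of $J$ is $(0,\mathcal L)$, where $\mathcal Lv=q\sum_{i<j\le n}(v_i-v_j)Y_{ij}(0)$. Expressed as a change of $p$, this vector is
$$q\sum_{i<j\le n}\frac{p_i^\star p_j^\star}{p_i^\star+p_j^\star}(v_i-v_j)(e_i-e_j).$$
Its scalar product with $(v_1,\dots,v_n)$ is positive for $v\ne0$, so $\mathcal L$ is invertible. Choose $K$ so that the lower block row of $J+\Sigma K$ is $(-\mathcal L^{-1},-I)$. The resulting linear system is $\ddot y+\dot y+y=0$, so the matrix is Hurwitz.

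Finally, fix $L$ by Step 4 and Lemma A1(ii), take $\delta$ from Lemma A3, and choose $\epsilon$ with $C\sqrt\epsilon\le\delta$. Almost surely on $\mathcal A$, all late slots are quiet. Hence $\mathrm P(\mathcal A)=0$. ∎

### A2. Proof of Theorem 2

We use Lemma A1 with $n=2$. The hypothesis of part (iii) holds in every slot, so $w$ decays exponentially, both in mean and almost surely. Put
$$u=\log\frac{\phi_1}{\phi_2},\qquad h(x)=u(xe_1+(1-x)e_2).$$
On this edge of the simplex, $\phi_1-\phi_2$ is the derivative of the log-determinant, whose second derivative is negative. Thus $h(x)$ has the sign of $\alpha-x$, and $\kappa=-h'(\alpha)>0$. Further, let
$$y=\log\frac{p_1}{p_2},\qquad\varrho=\frac{p_1}{p_1+p_2},\qquad U(y)=\log(1+e^y)-\alpha y,$$
so that $U'=\varrho-\alpha$. A contact $\{1,2\}$ gives $\Delta y=u(\hat z)=u(z)+O(w)$. Any other contact changes $p$ by $O(w)$ and lowers neither $p_1$ nor $p_2$.

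*Step 1: The estimates converge.* Let $x=z_1$ and $\eta=\sum_{j\ge3}z_j$. By (A1), $\mathrm E_r\Delta\eta\le\nu\gamma(w-\eta)$, whence $\sum\gamma_r\mathrm E\eta_r<\infty$.

Define the non-negative quantities
$$\mathcal U=-\alpha\log p_1-(1-\alpha)\log p_2,\qquad\mathcal H=-\int_\alpha^xh(t)\,\mathrm dt .$$
At a contact $\{1,2\}$, convexity gives $\Delta\mathcal U\le U'(y+\Delta y)\Delta y$. At other contacts $\Delta\mathcal U\le0$. Therefore
$$\begin{aligned}\mathrm E_r\Delta\mathcal U&\le h(x)\big[q(p_1-\alpha)+\mathrm E_r\Delta p_1\big]+O(\eta+w),\\ \mathrm E_r\Delta\mathcal H&=-\gamma h(x)\big[\nu(p_1-x)+\mathrm E_r\Delta p_1\big]+O(\gamma^2).\end{aligned}$$
Since $\nu=(N-1)q$ and $\gamma$ decreases, $X=\mathcal H+(N-1)\gamma\,\mathcal U$ satisfies
$$\mathrm E_r\Delta X\le-\nu\gamma h(x)(\alpha-x)+(N-2)\gamma h(x)\mathrm E_r\Delta p_1+C\gamma(\gamma+\eta+w).$$
The total variation of the sequence $\gamma_rh(x_r)$ is bounded by a constant. By Abel summation, so are the partial sums of $\gamma h(x)\Delta p_1$. Taking expectations and summing, we find that almost surely
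$$\sum_r\gamma_r\big[h(x_r)(\alpha-x_r)+\eta_r\big]<\infty .$$
The bracket is a continuous non-negative function of $z$ that vanishes only at $p^\star$. Since $|\Delta z|\le2\gamma$ and $\sum\gamma_r=\infty$, it follows that $z\to p^\star$.

Call a block of $N$ slots good if, for each $i$, its $i$-th slot selects node $i$ in a pair of total weight at least $1/N$. This has conditional probability at least $q^N$, so the gaps between good blocks are almost surely $O(\log r)$. At the end of a good block, $\max_i|z^i-p^\star|=o(1)$ by Lemma A1(ii). This maximum grows by at most $2\gamma$ per slot, which proves (i).

*Step 2: Energy balance.* Let $v=u(z)/\omega$ and $a_l(z)=\nabla u(z)(e_l-z)$. Define
$$W(y,z)=a_1(z)\log(1-\varrho)-a_2(z)\log\varrho,$$
$$\mathcal E=\tfrac q2v^2+\nu W(y,z),\qquad\mathcal E_0=\tfrac q2v^2+\nu\kappa U(y).$$
Then $\partial_yW=-\varrho a_1-(1-\varrho)a_2$. On the edge $z=xe_1+(1-x)e_2$ we have $W=h'(x)[xy-\log(1+e^y)]$. In particular, at $z=p^\star$,
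$$W=\kappa U,\qquad\partial_xW=-h''(\alpha)U-\kappa y .$$

The function $\mathcal E_0$ has compact sublevel sets, and $\mathcal E\ge\mathcal E_0/2$ for large $r$. Also $\Delta\varrho\to0$ and $|\Delta v|\le C\omega+\gamma|v|$. So a late step that begins or ends in a given compact set of the $(y,v)$-plane has both ends in a fixed larger one.

Almost surely, uniformly on compact sets and over the choice of the pair, (A1) and part (i) give
$$\begin{aligned}\Delta y&=\omega v\,\mathbb 1_{\pi=\{1,2\}}+o(\gamma),\\ \Delta u/\gamma&=-\kappa\big[\varrho(1-\alpha)\mathbb 1_{1\in\pi}-(1-\varrho)\alpha\mathbb 1_{2\in\pi}\big]+o(1),\\ \mathrm E_r\Delta u/\gamma&=-\nu\,\partial_yW-q\kappa U''\omega v+o(\omega),\\ \mathrm E_r\Delta z&=\nu\gamma U'(e_1-e_2)+o(\gamma).\end{aligned}\tag{A5}$$
Since $v_r^2=ru^2$, we also have
$$\Delta(v^2)=\gamma v^2+2\omega v\,\Delta u/\gamma+(\Delta u)^2/\gamma+o(\gamma).$$
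In the Taylor expansion of $\mathrm E_r\Delta\mathcal E$ the two terms $\pm q\nu\omega v\,\partial_yW$ cancel. What remains is $\mathrm E_r\Delta\mathcal E=\gamma\mathcal D+o(\gamma)$, where
$$\begin{aligned}\mathcal D={}&\frac q2v^2+q\kappa\Big(\frac\nu2-q\Big)U''v^2+\frac{q\kappa^2}2\big[(\nu-q)\vartheta+qU'^2\big]\\&-\nu^2\kappa\,yU'-\nu^2h''(\alpha)UU'\end{aligned}$$
and $\vartheta=\varrho^2(1-\alpha)^2+(1-\varrho)^2\alpha^2$. Moreover, $|\Delta\mathcal E|\le C\omega|v|+o(\omega)$, with $C$ independent of the compact set.

The operator $\mathcal X=qv\,\partial_y-\nu\kappa U'\partial_v$ annihilates $\mathcal E_0$ and satisfies
$$\mathcal X(yv)=qv^2-\nu\kappa yU',\qquad\mathcal X(U'v)=qU''v^2-\nu\kappa U'^2,$$
$$\mathcal X\Big(Uv+\frac{qv^3}{3\nu\kappa}\Big)=-\nu\kappa UU' .$$
For a suitable linear combination $\psi$ of these three functions,
$$\mathcal D+\mathcal X\psi=q\Big(\frac12-\nu\Big)v^2+\frac{\kappa^2}2(\nu-q)^2U'^2+\frac{q\kappa^2}2(\nu-q)\vartheta\ \ge\ c_0>0.\tag{A6}$$
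Here we used $q<\nu\le1/2$, which holds for $N\ge4$, and the fact that $\vartheta$ is bounded away from zero.

*Step 3: Compact sets have density zero.* Let $\mu$ be any vague limit point of the measures
$$\frac1{\log R}\sum_{r\le R}\gamma_r\delta_{(y_r,v_r)}.$$
Its mass is at most one. Only countably many test functions are used below, so one null set serves for all of them.

For smooth $f$ of compact support, (A5) gives $\mathrm E_r\Delta f=\omega\mathcal Xf+o(\omega)$. The sums $\sum\omega_r\Delta f$ are bounded by Abel summation. Their martingale parts converge, having increments $O(\gamma_r)$. Hence
$$\int\mathcal Xf\,\mathrm d\mu=0.\tag{A7}$$

Let $\chi$ be smooth and non-increasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For a positive integer $L$ put $F(t)=-\int_t^\infty\chi(t'/L)\,\mathrm dt'$. By Step 2,
$$\mathrm E_r\Delta F(\mathcal E)\ge\gamma\big[F'(\mathcal E_0)\mathcal D-Cv^2|F''(\mathcal E_0)|\big]-o(\gamma).$$
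The sequence $F(\mathcal E_r)$ is bounded. Its martingale part has increments $O(\omega_r)$, so it is $o(\log R)$ by the strong law for martingales. Since $v^2|F''(\mathcal E_0)|\le C\,\mathbb 1_{\mathcal E_0\ge L}$, we get
$$\int\chi(\mathcal E_0/L)\,\mathcal D\,\mathrm d\mu\le C\mu\{\mathcal E_0\ge L\},$$
with $C$ independent of $L$.

Apply (A7) to $f=\chi(\mathcal E_0/L)\psi$ and use (A6). The left-hand side is then at least $c_0\,\mu\{\mathcal E_0\le L\}$. Letting $L\to\infty$ gives $\mu=0$. Thus the visits of $(y,v)$ to any compact set have logarithmic density zero.

*Step 4: Large $v$ with bounded $y$ is rare.* Let $g(y)$ be $y$ truncated to $[-L-1,L+1]$. This function is Lipschitz both in $y$ and in $\varrho$. For large $r$ we have $|u|\le1$, and so
$$\Delta\big(g(y)u\big)\ge\gamma v^2\,\mathbb 1_{\pi=\{1,2\},\,|y|\le L}-C_L\gamma .$$
The product $g(y)u$ is bounded. Sum over $r$ and keep only the slots with $|v|\ge L'$, where $v^2\ge L'^2$. Replacing $\mathbb 1_{\pi=\{1,2\}}$ by $q$ then changes the sum by a convergent martingale.

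Hence the slots with $|y|\le L$ and $|v|\ge L'$ have upper logarithmic density at most $C_L/(qL'^2)$. By Step 3, on letting $L'\to\infty$, the slots with $|y|\le L$ have density zero. As $w\to0$, this proves (ii). ∎

### A3. Proof of Theorem 3

Algorithm 2 keeps all $M^j$ positive definite and preserves the identity $\sum_jp_jM^j=M(p)$. Put
$$\Phi=\sum_jp_j\log\det M^j,\qquad G=\log\det M^\star-\Phi,\qquad\bar G=\min(G,1).$$
By concavity, $\ell(p)\le G$. Let $g_{ij}$ be the increase of $\Phi$ that a contact $\{i,j\}$ would produce. It is non-negative, since $t=0$ is allowed.

**Lemma A4.** *For every node $i$, $\ \sum_{j\ne i}g_{ij}\ge p_i\bar G^2/(576m^2)$.*

*Proof.* Assume $p_i>0$ and, after a congruence of all matrices, $M^i=I$. Let $\lambda=\max(1,\lambda_{\max}(M^\star))$. The equivalence theorem gives $\operatorname{trace}A_j\le\lambda m$ for all $j$. Define
$$X_j=p_j(M^j-I)+(p_j^\star-p_j)(A_j-A_i).$$
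Then $X_i=0$ and $\sum_jX_j=M^\star-I$. In the Frobenius norm,
$$\sum_j\|X_j\|\le\operatorname{trace}M(p)+m+4\lambda m\le6\lambda m .$$
The numbers $\beta_j=\|X_j\|/(6\lambda m)$ therefore sum to at most one.

Let $\tau=\bar G/(144\lambda m^2)$, and consider the feasible transfer $t=\tau p_i(p_j^\star-p_j)$. The matrix $(p_i+p_j)B(t)$ equals
$$p_i(1-\beta_j+\tau p_j)\,I+p_j(1-\tau p_i)\,M^j+p_i\beta_j\,(I+\tau X_j/\beta_j),$$
where the last term is omitted if $X_j=0$. The three coefficients are non-negative and sum to $p_i+p_j$. Also $\|\tau X_j/\beta_j\|=6\lambda m\tau\le1/2$.

For symmetric $Y$ with $\|Y\|\le1/2$ we have $\log\det(I+Y)\ge\operatorname{trace}Y-\|Y\|^2$. With concavity, this gives
$$g_{ij}\ge p_i\big[\tau\operatorname{trace}X_j-\tau p_j\log\det M^j-36\beta_j\lambda^2m^2\tau^2\big].$$
Summing over $j$, we obtain
$$\sum_{j\ne i}g_{ij}\ge p_i\big[\tau(\operatorname{trace}M^\star-m-\Phi)-36\lambda^2m^2\tau^2\big].$$
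Finally,
$$\operatorname{trace}M^\star-m-\Phi\ge G+\lambda-1-\log\lambda\ge\bar G(\lambda-\log\lambda)\ge\bar G\lambda/2 .$$
Substituting the value of $\tau$ completes the proof. ∎

Summing over $i$ counts each pair twice, so $\mathrm E_r\Delta G\le-\bar G^2/(576m^2N^2)$. The function
$$\Theta(G)=\int_0^G\min\{\max(t,\epsilon),1\}^{-2}\,\mathrm dt$$
is non-negative and concave, and $\Theta(G_1)\le G_1+2/\epsilon$. While $G>\epsilon$, concavity gives $\mathrm E_r\Delta\Theta(G)\le-1/(576m^2N^2)$. Optional stopping bounds the expected time until $G\le\epsilon$. Since $G$ never increases and $\ell(p)\le G$, part (i) follows.

In the problem of part (ii),
$$\ell(p)=-m\log\frac{1+p_1}2\ge\frac m2(1-p_1).$$
A loss of at most $1/6$ thus requires $p_1\ge2/3$, while initially $p_1\le1/3$. A contact $\{1,j\}$ raises $p_1$ by at most $p_j$, so $\mathrm E_r\Delta p_1\le q$ under every pairwise scheme. By optional stopping, reaching $p_1\ge2/3$ takes on average at least $1/(3q)=N(N-1)/6$ slots. ∎
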